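\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{A short proof of concentration for dominated dynamic\\
risk measures in a Brownian filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tangpi \cite{T} studied upper bounds on the liquidity risk profile of a
$1$-Lipschitz functional $X$ of a $d$-dimensional Brownian motion on $[0,T]$.
With one change of measure, we show that every normalized $\kappa$-dominated
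risk measure satisfies
$\rho(\lambda X)\le\lambda E[X]+\kappa\sqrt d\,T\lambda$ for $\lambda\ge0$.
This bound is optimal. It implies the bound $\kappa(T\lambda^2+1)$ stated in
\cite{T} when $dT\le4$, and that bound is false when $dT>4$. For backward
stochastic differential equations (BSDEs) whose generator is nonnegative,
decreasing in $y$ and of quadratic growth in $z$, an explicit supersolution
gives a sharp, corrected form of the companion result for nonnegative
Lipschitz functions of Gaussian vectors. The proofs use no convex duality,
transport inequality or Malliavin calculus.

\medskip\noindent\textbf{Keywords:} Dynamic risk measures, BSDEs,
concentration inequalities, Girsanov's theorem.

\noindent\textbf{MSC:} 60H10, 60H30, 60E15, 91G70.
\end{abstract}

\section{Introduction}

Let $\rho$ be a risk measure and $X$ a random loss on a probability space
$(\Omega,\cF,P)$. This note is about estimates of the type
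\begin{equation}\label{eq:conc}
  \rho(\lambda X)\le\lambda E[X]+l(\lambda)\quad\text{for all }\lambda\ge0,
\end{equation}
in which a single function $l$ serves for a whole class of losses. For
$\rho(X)=\log E[e^X]$ they go back to Bobkov and G\"otze \cite{BG}. Lacker
\cite{La} studied them for convex risk measures, as a way to control the
\emph{liquidity risk profile} $\lambda\mapsto\rho(\lambda X)$, that is, the
capital required as a position is scaled up. Tangpi \cite{T} took up the
question for dynamic risk measures and Lipschitz functionals of Brownian
motion. Recently, Bayraktar and Lim \cite[Proposition 4.3]{BL} obtained
quadratic bounds for stochastic integrals from adapted transport inequalities.

Our aim is to give direct proofs of the main results of \cite{T}, with
corrected and optimal constants.\footnote{Statements and numbering of
\cite{T} refer throughout to the arXiv version of May 2018.} Fix $T>0$ and a
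$d$-dimensional Brownian motion $W$ with completed filtration
$(\cF_t)_{t\in[0,T]}$. We take $\cF=\cF_T$, and $|\cdot|$ is the Euclidean
norm. In the terminology of \cite{T}, convex increasing maps
$\rho_{s,t}:L^2(\cF_t)\to L^2(\cF_s)$, $0\le s\le t\le T$, form a
time-consistent dynamic risk measure when
\begin{itemize}
\item[(A1)] $\rho_{s,t}(X+\eta)=\rho_{s,t}(X)+\eta$ whenever
  $\eta\in L^2(\cF_s)$;
\item[(A2)] $\rho_{0,T}(0)=0$;
\item[(A3)] $\rho_{r,t}=\rho_{r,s}\circ\rho_{s,t}$ for $r\le s\le t$;
\item[(A4)] $X_1\ge X_2$ and $\rho_{0,T}(X_1)=\rho_{0,T}(X_2)$ imply $X_1=X_2$.
\end{itemize}
Of these properties we shall need only (A2), together with the domination
condition of Coquet, Hu, M\'emin and Peng \cite{CHMP}. Recall from
\cite{PP,EPQ} that for $\kappa>0$ and $X\in L^2$ the equation
\begin{equation}\label{eq:kappa}
  -dY_t=\kappa|Z_t|\,dt-Z_t\,dW_t,\qquad Y_T=X,
\end{equation}
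has a unique solution with $Y$ continuous and adapted, $Z$ predictable and
$E[\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt]<\infty$. Put
$\cE^\kappa(X):=Y_0$.\footnote{We follow \cite{CHMP}. The absolute value is
missing in \cite[Definition 1.1]{T}, evidently by misprint: without it,
domination would give $\rho_{0,T}(-W_T)\le-\kappa T$ for $d=1$, contradicting
the assumption $\rho^*_{0,T}(1)=0$ made in \cite[Theorem 1.2]{T}.}

\begin{definition}
A functional $\rho:L^2\to\R$ is \emph{$\kappa$-dominated} if
$\rho(X_1+X_2)-\rho(X_1)\le\cE^\kappa(X_2)$ for all $X_1,X_2\in L^2$. A dynamic
risk measure is called $\kappa$-dominated if $\rho_{0,T}$ is.
\end{definition}

Write $C_0$ for the continuous paths $w:[0,T]\to\R^d$ with $w_0=0$. As in
\cite{T}, we call $\phi:C_0\to\R$ \emph{$1$-Lipschitz} when
\begin{equation}\label{eq:lip}
  |\phi(w)-\phi(w')|\le\sum_{i=1}^d\sup_{t\in[0,T]}|w^i_t-w'^i_t|
  \quad\text{for all }w,w'\in C_0.
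\end{equation}
The main result reads as follows.

\begin{theorem}\label{thm:dom}
Let $\rho:L^2\to\R$ be $\kappa$-dominated with $\rho(0)=0$; for instance,
$\rho=\rho_{0,T}$ for a $\kappa$-dominated time-consistent dynamic risk
measure. Then
\begin{equation}\label{eq:dom}
  \rho(\lambda\phi(W))\le\lambda E[\phi(W)]+\kappa\sqrt d\,T\lambda
  \quad\text{for all $1$-Lipschitz $\phi$ and }\lambda\ge0.
\end{equation}
In particular, these losses satisfy \eqref{eq:conc} with
$l(\lambda)=\kappa(T\lambda^2+dT/4)$ and, if $dT\le4$, with
$l(\lambda)=\kappa(T\lambda^2+1)$.
\end{theorem}

In \cite[Theorem 1.2]{T}, the function $\kappa(T\lambda^2+1)$ is asserted for
all $d$ and $T$, for $\kappa$-dominated time-consistent dynamic risk measures
with $\rho^*_{0,T}(1):=\sup_{X\in L^2}(E[X]-\rho_{0,T}(X))=0$. That assertion
is false when $dT>4$, because one such risk measure attains equality in
\eqref{eq:dom}; see Example \ref{ex:dom}. Thus Theorem \ref{thm:dom} contains
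the statement of \cite{T} for every pair $(d,T)$ for which it is true, and
gives the smallest possible $l$ for all pairs. We also treat minimal
supersolutions of BSDEs with quadratic growth (Theorem \ref{thm:quad}) and with
arbitrary growth in $z$ (Proposition \ref{prop:fast}). There, too, the
statements of \cite{T} have to be corrected; see Example \ref{ex:quad}.

The argument of \cite{T} passes through the BSDE representation theorem of
\cite{CHMP}, converse comparison, the duality theory of \cite{DKRT}, the
Malliavin estimates of \cite{CN}, a time discretization and Talagrand's
inequality \cite{Ta}. We use none of these. Theorem \ref{thm:dom} comes from
removing the drift in \eqref{eq:kappa} by Girsanov's theorem. The results on
BSDEs come from writing down one supersolution, which is all that an upper
bound on a minimal supersolution requires.

The devices we combine are classical. The drift $\kappa Z/|Z|$ is the usual
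linearization of a BSDE \cite{EPQ}, and is the extremal prior in the model of
Chen and Epstein \cite{CE}. Coupling $W$ with its Girsanov transform is the way
Feyel and \"Ust\"unel \cite{FU}, Djellout, Guillin and Wu
\cite[Section 5.1]{DGW} and Lehec \cite{Le} prove transport inequalities on
Wiener space. For bounded $\phi$, our estimate on $\cE^\kappa$ could also be
extracted from BSDE duality and the control representation of Backhoff-Veraguas,
Lacker and Tangpi \cite[Theorem 3.1]{BLT}. No representation is needed, however,
since \eqref{eq:kappa} supplies the one drift that matters. In Theorem
\ref{thm:quad} we use the well-known logarithmic transform for quadratic BSDEs
(see \cite{BE}) and the martingale approach to Gaussian concentration of
Cirel'son, Ibragimov and Sudakov \cite{CIS} and Maurey (see \cite{Pi}).

Section 2 contains the proofs and the examples. The proof of Theorem
\ref{thm:dom}, in 2.3, can be read on its own. Section 3 records transport-type
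and deviation inequalities.

\section{Concentration of dynamic risk measures}

\paragraph{2.1 Minimal supersolutions of BSDEs.}
Let $\cL$ be the set of predictable $\R^d$-valued processes $Z$ with
$\int_0^T|Z_t|^2dt<\infty$ a.s. A \emph{generator} is a function
$g:\Omega\times[0,T]\times\R\times\R^d\to[0,\infty)$, measurable for the product
of the predictable and Borel $\sigma$-algebras. For $X\in L^2$, let $\cA(X)$
consist of the pairs $(Y,Z)$ such that $Y$ is c\`adl\`ag and adapted, $Z\in\cL$,
$\int Z\,dW$ is a supermartingale, $Y_T\ge X$ and
\begin{equation}\label{eq:super}
  Y_s-\int_s^tg_u(Y_u,Z_u)\,du+\int_s^tZ_u\,dW_u\ge Y_t,
  \qquad 0\le s\le t\le T.
\end{equation}
These are the supersolutions of Drapeau, Heyne and Kupper \cite{DHK}. Set
\[
  \cE(X):=\inf\{Y_0:(Y,Z)\in\cA(X)\},\qquad\inf\emptyset:=+\infty.
\]
Whenever a minimal supersolution exists, $\cE(X)$ is its initial value. So
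$\cE$ is the functional studied in \cite{T}, and we need no existence theorem.

\paragraph{2.2 Concentration inequalities.}
For $\sigma>0$, let $\Lambda^\sigma$ be the $L^2$-closure of the set of random
variables $f(\xi)$, where $\xi$ is a centered Gaussian vector in some $\R^m$
whose covariance matrix has no eigenvalue above $\sigma^2$, and
$|f(x)-f(y)|\le|x-y|$ on $\R^m$. Let $\Lambda^\sigma_+$ be the set of its
nonnegative elements.

\begin{theorem}\label{thm:quad}
Let the generator $g$ be decreasing in $y$, with
$g_t(y,z)\le a+b|y|+c|z|^2$ for some $a,b,c\ge0$. Then
\begin{equation}\label{eq:quad}
  \cE(\lambda X)\le\lambda E[X]+c\sigma^2\lambda^2+aT
  \quad\text{for all }\lambda\ge0\text{ and }X\in\Lambda^\sigma_+.
\end{equation}
When $g$ does not depend on $y$, the same holds for all $X\in\Lambda^\sigma$.
\end{theorem}

We begin with a bound on the integrand in the martingale representation. For
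$1$-Lipschitz $\phi$ it is known, by \cite[Proposition 3.2]{CN} and the
Clark--Ocone formula. The independence of a Brownian bridge from its endpoint
gives a quicker proof.

\begin{lemma}\label{lem:Z}
Let $\phi:C_0\to\R$ be Borel with $\phi(W)\in L^2$, and let $L\ge0$ be such that
\begin{equation}\label{eq:shift}
  |\phi(w+h)-\phi(w)|\le L\int_0^T|\dot h_u|\,du
  \quad\text{for all $w,h\in C_0$ with $h$ piecewise linear.}
\end{equation}
Then $\phi(W)=E[\phi(W)]+\int_0^TZ_u\,dW_u$ for a predictable $Z$ with
$|Z|\le L$.
\end{lemma}

\begin{proof}
It\^o's representation theorem provides a square-integrable $Z$. Fix $s<t$,
$A\in\cF_s$ and a unit vector $e$, and put
\[
  \eta:=e\cdot(W_t-W_s),\qquad
  W'_u:=W_u-\frac{u\wedge t-u\wedge s}{t-s}\,\eta\,e.
\]
The process $W'$ and the variable $\eta$ are jointly Gaussian and uncorrelated,
hence independent. By \eqref{eq:shift}, $|\phi(W)-\phi(W')|\le L|\eta|$. As
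$W'=W$ on $[0,s]$, we have $E[1_A\eta\,\phi(W')]=0$. It\^o's isometry now gives
\[
  E\Big[1_A\int_s^te\cdot Z_u\,du\Big]
  =E\big[1_A\eta\,(\phi(W)-\phi(W'))\big]
  \le L\,E[1_A\eta^2]=L(t-s)P(A).
\]
The sets $A\times(s,t]$ form a semiring generating the predictable
$\sigma$-algebra on $\Omega\times(0,T]$. By the monotone class theorem,
$e\cdot Z\le L$ holds $P\otimes dt$-a.e. Let $e$ run through a countable dense
subset of the sphere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
We first check that
\begin{equation}\label{eq:laplace}
  E\big[e^{\theta(X-E[X])}\big]\le e^{\theta^2\sigma^2/2}
  \quad\text{for all }\theta\ge0\text{ and }X\in\Lambda^\sigma.
\end{equation}
By Fatou's lemma we may take $X=f(\xi)$. This has the law of $f(RB_1)$, where
$B$ is an $m$-dimensional Brownian motion on $[0,1]$ and $R$ is the square root
of the covariance matrix of $\xi$. Lemma \ref{lem:Z}, applied to $B$, gives
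$f(RB_1)-E[X]=\int_0^1H\,dB$ with $|H|\le\sigma$. The stochastic exponential of
$\theta\int H\,dB$ has expectation at most one, and \eqref{eq:laplace} follows.

We may assume $c>0$, the case $c=0$ following as $c\downarrow0$. The strictly
positive continuous martingale $M_t:=E[e^{2c\lambda X}\,|\,\cF_t]$ satisfies
$dM=2cMZ\,dW$ for some $Z\in\cL$. By It\^o's formula,
\[
  Y_t:=\frac1{2c}\log M_t+a(T-t)\quad\text{satisfies}\quad
  -dY_t=(a+c|Z_t|^2)\,dt-Z_t\,dW_t,\quad Y_T=\lambda X.
\]
Jensen's inequality gives $Y_t\ge\lambda E[X\,|\,\cF_t]$, which has two
consequences. First, the local martingale $\int_0^tZ\,dW\ge Y_t-Y_0$ is bounded
below by a martingale, so it is a supermartingale. Second, $Y\ge0$ if $X\ge0$,
so that in both cases of the theorem
$g_t(Y_t,Z_t)\le g_t(0,Z_t)\le a+c|Z_t|^2$. Hence $(Y,Z)\in\cA(\lambda X)$, and
by \eqref{eq:laplace},
\[
  \cE(\lambda X)\le Y_0=\frac1{2c}\log E[e^{2c\lambda X}]+aT
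  \le\lambda E[X]+c\sigma^2\lambda^2+aT.\qedhere
\]
\end{proof}

Faster growth in $z$ is handled by an even simpler supersolution. Let
$\Gamma^L$ be the set of all $X=E[X]+\int_0^TZ\,dW$ with $Z$ predictable and
$|Z|\le L$. It is closed in $L^2$ by It\^o's isometry. By Lemma \ref{lem:Z},
$\phi(W)\in\Gamma^{\sqrt d}$ for every $1$-Lipschitz $\phi$. Likewise, $\Gamma^1$
contains every function of the increments of $W$ along a partition that is
$1$-Lipschitz for the Euclidean norm, and so it contains the class $\Lambda'$
of \cite[Proposition 2.3]{T}.

\begin{proposition}\label{prop:fast}
Let the generator satisfy $g_t(y,z)\le G(|z|)$ for a nondecreasing
$G:[0,\infty)\to[0,\infty)$. Then
\[
  \cE(\lambda X)\le\lambda E[X]+T\,G(L\lambda)
  \quad\text{for all }\lambda\ge0\text{ and }X\in\Gamma^L.
\]
\end{proposition}

\begin{proof}
Let $Z$ be the integrand of $X$, and put
$Y_t:=\lambda E[X\,|\,\cF_t]+(T-t)G(L\lambda)$. Since
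$g_t(Y_t,\lambda Z_t)\le G(L\lambda)$, the pair $(Y,\lambda Z)$ belongs to
$\cA(\lambda X)$.
\end{proof}

\paragraph{2.3 Dominated risk measures.}
For a bounded predictable $\R^d$-valued process $q$, define $Q^q$ by
\[
  \frac{dQ^q}{dP}:=\exp\Big(\int_0^Tq_u\,dW_u-\frac12\int_0^T|q_u|^2du\Big).
\]
This density lies in $L^2(P)$. By Girsanov's theorem, $W-\int q\,dt$ is a
Brownian motion under $Q^q$.

\begin{proof}[Proof of Theorem \ref{thm:dom}]
By \eqref{eq:lip}, $X:=\lambda\phi(W)$ is square-integrable. Let $(Y,Z)$ solve
\eqref{eq:kappa}. Domination with $X_1=0$ gives $\rho(X)\le Y_0$. Put
\[
  q_t:=\kappa\frac{Z_t}{|Z_t|}1_{\{Z_t\ne0\}},\qquad
  B_t:=W_t-\int_0^tq_u\,du.
\]
Then \eqref{eq:kappa} reads $dY=Z\,dB$, so $Y$ is a local martingale under $Q^q$.
It is a true martingale, since $\sup_t|Y_t|\in L^2(P)\subset L^1(Q^q)$. Moreover,
by \eqref{eq:lip},
\[
  \phi(W)\le\phi(B)+\int_0^T\sum_{i=1}^d|q^i_u|\,du
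  \le\phi(B)+\kappa\sqrt d\,T.
\]
The law of $B$ under $Q^q$ is the law of $W$ under $P$. Therefore
\[
  \rho(X)\le Y_0=\lambda E_{Q^q}[\phi(W)]
  \le\lambda E[\phi(W)]+\kappa\sqrt d\,T\lambda.
\]
The last assertion of the theorem follows from $\sqrt d\,\lambda\le\lambda^2+d/4$.
\end{proof}

\paragraph{2.4 Optimality.}
The next two examples show that Theorems \ref{thm:dom} and \ref{thm:quad} are
sharp, and that the corresponding statements of \cite{T} cannot be kept as
printed.

\begin{example}\label{ex:dom}
Let $\rho_{s,t}(X):=Y_s$, where $(Y,Z)$ solves \eqref{eq:kappa} on $[0,t]$ with
$Y_t=X$. We check that this standard example meets every hypothesis of
\cite[Theorem 1.2]{T}. Uniqueness gives (A1)--(A3) and positive homogeneity.
Next, recall the comparison theorem \cite[Theorem 2.2]{EPQ}: if $(Y',Z')$ is a
square-integrable solution for the generator $\kappa|z|+k_u$, with $k\ge0$
predictable and square-integrable, and if $Y'_t\ge Y_t$, then $Y'\ge Y$, and
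$Y'_0=Y_0$ forces $Y'_t=Y_t$. With $k=0$ this gives monotonicity and (A4).
Applied to the sum of two solutions, with $k=\kappa(|Z^1|+|Z^2|-|Z^1+Z^2|)$, it
gives subadditivity, hence convexity and $\kappa$-domination. Finally,
$\rho_{0,T}(X)=E[X]+\kappa E[\int_0^T|Z_u|du]\ge E[X]$, with equality at $X=0$.
Thus $\rho^*_{0,T}(1)=0$.

Take the $1$-Lipschitz function $\phi(w):=\sum_iw^i_T$. For $X=\lambda\phi(W)$,
the solution of \eqref{eq:kappa} is
\[
  Y_t=\lambda\sum_{i=1}^dW^i_t+\kappa\sqrt d\,(T-t)\lambda,\qquad
  Z_t=\lambda(1,\dots,1).
\]
So \eqref{eq:dom} is an equality for every $\lambda\ge0$. At $\lambda=\sqrt d/2$
we get
\[
  \rho_{0,T}(\lambda\phi(W))-\lambda E[\phi(W)]-\kappa(T\lambda^2+1)
  =\kappa\,(dT/4-1),
\]
which is positive if $dT>4$.
\end{example}

\begin{example}\label{ex:quad}
Suppose that $g_t(y,z)\ge a+c|z|^2$ with $a\in\R$ and $c>0$. By
\eqref{eq:super}, every $(Y,Z)\in\cA(X)$ satisfies
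$2c(X-Y_0+aT)\le\int_0^T2cZ\,dW-\frac12\int_0^T|2cZ|^2dt$. Taking exponentials
and expectations, we find
\begin{equation}\label{eq:lower}
  \cE(X)\ge\frac1{2c}\log E[e^{2cX}]+aT.
\end{equation}

(i) For $g=a+c|z|^2$ with $a\ge0$ and $X=\sigma W^1_T/\sqrt T$, this shows that
\eqref{eq:quad} is an equality. Already $X=0$ shows that $aT$ cannot be
replaced by $a$ when $a>0$ and $T>1$.

(ii) Let $N=2^n$ and $t_k=kT/N$. In \cite[Theorem 2.1]{T}, the function
$l(\lambda)=e^{bT}cT\lambda^2+a$ is asserted for all losses
$f(W_{t_1},\dots,W_{t_N})$, with $n$ arbitrary and $f\ge0$ $1$-Lipschitz for the
Euclidean norm. No finite $l$ works for this whole class. Indeed,
$X_N:=N^{-1/2}\sum_kW^1_{t_k}$ is Gaussian with variance
$v_N=TN^{-2}\sum_{j=1}^Nj^2\ge NT/3$, and its positive part $X_N^+$ is such a
loss. For $g=c|z|^2$ and $\lambda>0$, \eqref{eq:lower} gives
\[
  \cE(\lambda X_N^+)-\lambda E[X_N^+]\ge cv_N\lambda^2-\lambda\sqrt{v_N}
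  \longrightarrow\infty.
\]
Theorem \ref{thm:quad} does apply to each loss in the class, with $\sigma^2$
the largest eigenvalue of the matrix $(t_j\wedge t_k)$. The discrepancy arises
in \cite[(2.9)--(2.10)]{T}, where $W_{t_1},\dots,W_{t_N}$ are handled as if they
were independent. For independent coordinates with variances $t_k$ we may take
$\sigma^2=T$. Then \eqref{eq:quad} gives the quadratic term claimed in \cite{T},
without the factor $e^{bT}$ and without convexity of $g$.

(iii) The generator $g=|z|^4$ satisfies $g\ge2\lambda^2|z|^2-\lambda^4$ for every
$\lambda>0$. By \eqref{eq:lower}, $\cE(\lambda W^1_T)\ge T\lambda^4$, which
matches Proposition \ref{prop:fast}. Hence the quadratic function $l$ of
\cite[Proposition 2.3]{T} is not valid for all superquadratic generators.
\end{example}

\section{Applications}

\paragraph{3.1 Transport-type inequalities.}
On $\Gamma^L$, an inequality of the kind considered in \cite[Section 3.1]{T}
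also has a direct proof. For a generator not depending on $y$, put
$g^*_t(q):=\sup_z(q\cdot z-g_t(z))$. Put also
$l^*(r):=\sup_{\lambda\ge0}(\lambda r-l(\lambda))$.

\begin{proposition}
Let $g$ and $G$ be as in Proposition \ref{prop:fast}, with $g$ convex in $z$ and
independent of $y$, and let $l(\lambda):=TG(L\lambda)$. For every bounded
predictable $q$ and every $X\in\Gamma^L$,
\[
  l^*\big(E_{Q^q}[X]-E[X]\big)\le E_{Q^q}\Big[\int_0^Tg^*_u(q_u)\,du\Big].
\]
\end{proposition}

\begin{proof}
The integrand $Z$ of $X$ is bounded, so Girsanov's theorem gives
$E_{Q^q}[X]-E[X]=E_{Q^q}[\int_0^Tq_u\cdot Z_u\,du]$. Multiply by $\lambda\ge0$,
use $\lambda q_u\cdot Z_u\le g^*_u(q_u)+G(L\lambda)$, and take the supremum over
$\lambda$.
\end{proof}

\paragraph{3.2 Deviation inequalities.}
Markov's inequality and \eqref{eq:laplace} with $\theta=r/\sigma^2$ give the
classical tail estimate
\[
  P(X\ge E[X]+r)\le e^{-r^2/(2\sigma^2)}
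  \quad\text{for all }r\ge0\text{ and }X\in\Lambda^\sigma.
\]
The same stochastic exponential argument proves it for $X\in\Gamma^L$, $L>0$,
with $\sigma^2=L^2T$. In particular it holds for the losses of Theorem
\ref{thm:dom} with $\sigma^2=dT$.

\end{document}
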